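\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathscr{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{On the weights for which the parallel PSS method converges\\
for all positive definite linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The parallel positive-definite and skew-Hermitian splitting (PSS) method for
$Ax=b$ uses weighting matrices $E_k$ to combine PSS steps with skew-Hermitian
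matrices $S_k$ and shifts $\alpha_k>0$. It has been asserted to converge for
every positive definite $A$ when the weights are scalar. We disprove this and
determine how much of it is true. Fix $\alpha_k,S_k,E_k$ in order $n\ge2$, and
put $Q_k=\alpha_k^2I-S_k^2$.
i) Positive scalar weights give convergence for every complex positive definite
$A$ if and only if the $Q_k$ are proportional. Otherwise, for some such $A$, no
real relaxation parameter gives convergence.
ii) The weights $E_k=c_k(\sum_lc_lQ_l)^{-1}Q_k$, $c_k\ge0$, give convergence for
every such $A$. Under a nondegeneracy condition, which cannot be omitted, no
other weighting matrices of nonnegative trace do so.
iii) For the Hermitian and skew-Hermitian splitting with scalar weights
$\beta_k$, the supremum of the spectral radius is exactly
$(\sum_k\beta_k\alpha_k)^{1/2}(\sum_k\beta_k/\alpha_k)^{1/2}$. For a scalar
average of the lower and upper triangular splittings it is infinite, even with
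equal shifts.
\end{abstract}

\noindent{\bf Key words.} Parallel multisplitting; non-Hermitian positive
definite matrices; PSS method; HSS method; weighting matrices; divergence.

\noindent{\bf AMS subject classifications.} 65F10, 15A18.

\section{Introduction}\label{sec:intro}

We are concerned with the iterative solution of
\begin{equation}\label{eq:system}
Ax=b,\qquad A\in\C^{n\times n},\quad b\in\C^n,\quad n\ge2,
\end{equation}
where $A$ is \emph{positive definite} in the sense that $\re x^*Ax>0$ for all
$x\ne0$. The matrix $A$ need not be Hermitian. Discrete convection-diffusion
equations are the standard example.

The Hermitian and skew-Hermitian splitting (HSS) method of Bai, Golub and Ng
\cite{BGN} converges for every such system and every positive shift. Bai, Golub,
Lu and Yin \cite{BGLY} proved the same for the PSS method, which allows any
splitting $A=P+S$ with $S$ skew-Hermitian. When $P$ is triangular it is called
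the TSS method. Further extensions, all for a single splitting, are due to Huang
and Ma \cite{HM} and to Masoudi and Salkuyeh \cite{MS}, among others.

Zhang, Luo and Zhu \cite{ZLZ} combined PSS steps by the multisplitting technique
of O'Leary and White \cite{OW}. Let $(\alpha_k,S_k,E_k)_{k=1}^m$ satisfy
\begin{equation}\label{eq:data}
\alpha_k>0,\qquad S_k^*=-S_k,\qquad \sum_{k=1}^mE_k=I,
\end{equation}
and put $P_k=A-S_k$. (In \cite{ZLZ}, $S_k$ is written as $N_k-N_k^*$. The choice
$N_k=S_k/2-I$ shows that this is no restriction.) Classically the $E_k$ are
nonnegative diagonal matrices, but we allow full matrices as well. By
\emph{scalar weights} we mean $E_k=\beta_kI$ with all $\beta_k>0$.

\begin{algorithm}[Parallel PSS method \cite{ZLZ}]\label{alg}
Choose $x^{(0)}$, and repeat the following for $j=0,1,2,\dots$.
\begin{itemize}
\item For $k=1,\dots,m$ in parallel, solve
\[
(\alpha_kI+P_k)u_k=(\alpha_kI-S_k)x^{(j)}+b,\qquad
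(\alpha_kI+S_k)y_k=(\alpha_kI-P_k)u_k+b.
\]
\item Set $x^{(j+1)}=\sum_kE_ky_k$.
\end{itemize}
\end{algorithm}

The iteration matrix is
\begin{equation}\label{eq:M}
\M=\sum_{k=1}^mE_kM_k,\qquad
M_k=(\alpha_kI+S_k)^{-1}V_k(\alpha_kI-S_k),
\end{equation}
where $V_k=(\alpha_kI-P_k)(\alpha_kI+P_k)^{-1}$. The relaxed method, with a real
parameter $\omega\neq0$, has the iteration matrix
$\M_\omega=(1-\omega)I+\omega\M$. If $S_k=(A-A^*)/2$ for all $k$, we speak of
the parallel HSS method.

Convergent splittings can form a divergent multisplitting \cite{OW}, so some
hypothesis is always needed. For positive definite systems, convergence results
are available for
\begin{itemize}
\item Hermitian $A$, $P$-regular splittings and scalar weights \cite{OW}, with
nonstationary versions in \cite{CMP};
\item non-Hermitian $A$, scalar weights, and splittings that are extended
$P$-regular, or $P$-regular with Hermitian remainder \cite[Section 3]{ZLZ};
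\item non-Hermitian $A$ and weights found by optimization in the course of the
iteration \cite{WMY}.
\end{itemize}
For Algorithm \ref{alg} with scalar weights, Theorems 4.2 and 4.3 of \cite{ZLZ}
assert that $\rho(\M)<1$ always holds, and that $\rho(\M_\omega)<1$ for
$0<\omega<2/(1+\rho(\M))$. Both assertions are false. They rest on the
inequality $\|M_k\|_2\le\|V_k\|_2$ in \cite[Lemma 4.1]{ZLZ}. The argument of
\cite{BGLY} gives this bound only in the norm defined by
\begin{equation}\label{eq:Q}
Q_k=\alpha_k^2I-S_k^2,
\end{equation}
and that norm depends on $k$. A similar difficulty is familiar from alternating
direction methods in which the shift changes from step to step; see
\cite[Chapter 7]{Varga} and the sufficient conditions in \cite{LT}.

Call the data $(\alpha_k,S_k,E_k)_{k=1}^m$ \emph{unconditionally convergent} if
$\rho(\M)<1$ for every positive definite $A\in\C^{n\times n}$. Here the data stay
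fixed and $P_k=A-S_k$ varies with $A$. We know of no earlier necessary condition
for this property. Our main results are two characterizations.
\begin{itemize}
\item Data with scalar weights are unconditionally convergent if and only if the
$Q_k$ are proportional. If they are not, then arbitrarily close to \emph{every}
singular positive semidefinite matrix there is a positive definite $A$ for which
the method diverges for all $\omega>0$ (Theorem \ref{thm:scalar}).
\item The weights $E_k=c_k(\sum_lc_lQ_l)^{-1}Q_k$, $c_k\ge0$, are always
unconditionally convergent (Theorem \ref{thm:suff}). For nondegenerate
$(\alpha_k,S_k)$, in the sense of Definition \ref{def:nondeg}, they are the only
such weights of nonnegative trace. This remains true if $\omega$ may be chosen
separately for each $A$ (Theorem \ref{thm:general}).
\end{itemize}
In particular, for nondegenerate data one cannot distribute the components of
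$x^{(j+1)}$ among the processors and keep unconditional convergence.

The failure also occurs for the standard splittings and for real matrices. Take
scalar weights, shifts that are not all equal, and any real skew-symmetric $S$
with two different nonzero singular values. Then there is a real symmetric
positive definite $H$ such that the parallel HSS method for $H+S$ diverges for
every real $\omega\ne0$ (Theorem \ref{thm:hss}). For scalar weights we also find
the exact worst-case spectral radius of the parallel HSS method (Theorem
\ref{thm:sharp}), and show that the parallel TSS method admits no bound (Theorem
\ref{thm:tss}).

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:main} contains the
two characterizations, Section \ref{sec:hss} treats the HSS and TSS splittings,
and Section \ref{sec:concl} concludes.

\section{Notation and preliminaries}\label{sec:prelim}

We write $W\succ0$ when $W$ is Hermitian positive definite, and then put
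$\|x\|_W=(x^*Wx)^{1/2}$. A matrix $A$ is \emph{positive semidefinite} if
$\re x^*Ax\ge0$ for all $x$. For such a matrix, $Ax=0$ implies $x^*(A+A^*)x=0$,
hence $(A+A^*)x=0$ and $A^*x=0$. A \emph{scalar} matrix is a multiple of $I$.
The spectral radius is denoted by $\rho$, and $\Pi_x=I-xx^*/(x^*x)$ for
$x\ne0$. Besides \eqref{eq:Q} we use
\[
Z_k=(\alpha_kI-S_k)^{-1},\qquad R_k=Z_k+Z_k^*=2\alpha_kQ_k^{-1}\succ0,\qquad
\nu=\max_k\|V_k\|_2 .
\]

\begin{lemma}[see \cite{BGLY}]\label{lem:pss}
If $A$ is positive definite, then $\nu<1$ and
$\|M_kx\|_{Q_k}\le\nu\|x\|_{Q_k}$ for all $x$ and $k$.
\end{lemma}

\begin{proof}
For $x\neq0$ we have
$\|(\alpha_kI+P_k)x\|_2^2-\|(\alpha_kI-P_k)x\|_2^2=4\alpha_k\re x^*Ax>0$, so
$\|V_k\|_2<1$. The second claim follows from \eqref{eq:M} and
$\|x\|_{Q_k}=\|(\alpha_kI\pm S_k)x\|_2$.
\end{proof}

\begin{lemma}\label{lem:G}
If $A$ is positive semidefinite, then $\M_\omega=I-\omega G(A)A$, where
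\begin{equation}\label{eq:G}
G(A)=\sum_{k=1}^mL_k(I+AZ_k)^{-1}
\end{equation}
and $L_k=E_kR_k$.
\end{lemma}

\begin{proof}
We have
$(\alpha_kI+P_k)(\alpha_kI+S_k)-(\alpha_kI-P_k)(\alpha_kI-S_k)=2\alpha_kA$, and
the positive definite matrix $\alpha_kI+P_k$ equals $(I+AZ_k)Z_k^{-1}$. Hence
$I-M_k=2\alpha_kZ_k^*Z_k(I+AZ_k)^{-1}A=R_k(I+AZ_k)^{-1}A$.
\end{proof}

Thus $\rho(\M_\omega)>1$ whenever $G(A)A$ has an eigenvalue $\mu$ with
$\omega\re\mu<0$, and $\rho(\M_\omega)<1$ requires $\omega\re\mu>0$ for all its
eigenvalues. We put $L=G(0)=\sum_kL_k$.

The last lemma is the half-plane form of von Neumann's inequality. It is used
only in Example \ref{ex:degenerate}.

\begin{lemma}[see \cite{vN}]\label{lem:vN}
If $A$ is positive definite and $h$ is holomorphic with $|h|\le\gamma$ on
$\re z>0$, then $\|h(A)\|_2\le\gamma$.
\end{lemma}

\section{Unconditional convergence of the parallel PSS method}\label{sec:main}

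We begin with a family of weights that always works. Weights of the same
algebraic form are used to fuse estimates in the covariance intersection method
of Julier and Uhlmann \cite{JU}.

\begin{theorem}\label{thm:suff}
Let $c_1,\dots,c_m\ge0$ be not all zero, and let
\begin{equation}\label{eq:weights}
Q=\sum_{l=1}^mc_lQ_l,\qquad E_k=c_kQ^{-1}Q_k,\quad k=1,\dots,m.
\end{equation}
Then, for every positive definite $A$, we have $\|\M x\|_Q\le\nu\|x\|_Q$ for all
$x$. In particular $\rho(\M)\le\nu<1$.
\end{theorem}

\begin{proof}
Let $y=\M x$, so that $Qy=\sum_kc_kQ_kM_kx$. The Cauchy--Schwarz inequality and
Lemma \ref{lem:pss} give
\[
\|y\|_Q^2=\sum_kc_k\,y^*Q_kM_kx
\le\nu\sum_kc_k\|y\|_{Q_k}\|x\|_{Q_k}\le\nu\|y\|_Q\|x\|_Q .\qedhere
\]
\end{proof}

\begin{remark}
The matrices \eqref{eq:weights} need not be formed, since
\[
Qx^{(j+1)}=\sum_kc_k(\alpha_kI-S_k)\bigl[(\alpha_kI-P_k)u_k+b\bigr].
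\]
One Hermitian positive definite system thus replaces the $m$ systems for the
$y_k$. If all $S_k$ equal $S$ and $\sum_kc_k=1$, then
$Q=(\gamma I+S)(\gamma I-S)$ with $\gamma^2=\sum_kc_k\alpha_k^2$.
\end{remark}

For the converse we look at nearly singular $A$, where $G(A)A$ has a small
eigenvalue. To keep this eigenvalue in the right half-plane, a certain
holomorphic function must be real, and therefore constant. Convergence thus
forces an exact identity. In Lemmas \ref{lem:key} and \ref{lem:L}, $G$ is given
by \eqref{eq:G} with arbitrary matrices $L_k$.

\begin{lemma}\label{lem:key}
Let $L$ be nonsingular. Suppose that a singular positive semidefinite matrix
$A_0$ has an open neighbourhood $\mathcal U$ such that, for every positive
definite $A\in\mathcal U$, all eigenvalues of $G(A)A$ have nonnegative real
part. Then $L$ is Hermitian. Moreover, for every $A\in\C^{n\times n}$ such that
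$G(A)$ exists and is nonsingular,
\begin{equation}\label{eq:key}
w^*G(A)^{-1}x=w^*L^{-1}x\qquad\text{whenever } Ax=0\text{ and }w^*A=0 .
\end{equation}
\end{lemma}

\begin{proof}
1) Take $x_0\ne0$ with $A_0x_0=0$. Then $A_0=\Pi_{x_0}A_0\Pi_{x_0}$, so
$\Pi_{x_0}(A_0+\varepsilon I)\Pi_{x_0}\in\mathcal U$ for small $\varepsilon>0$.
Hence there are a nonempty open set $\mathcal X$ of nonzero vectors and a
nonempty open set $\mathcal B\subset\C^{n\times n}$ of positive definite
matrices such that $\Pi_xB\Pi_x\in\mathcal U$ for $x\in\mathcal X$ and
$B\in\mathcal B$.

Let $A=\Pi_xB\Pi_x$ be such a matrix, with $G(A)$ nonsingular. We claim that
$\theta=x^*G(A)^{-1}x$ is real. The matrix $A$ has rank $n-1$, and its adjugate
is $\kappa xx^*$ with $\kappa\ne0$. With $A_z=A+zxx^*$ we therefore have
\[
\det\bigl(A_z-\mu G(A_z)^{-1}\bigr)
=\kappa\bigl(z\|x\|_2^4-\mu\theta\bigr)+O(|z|^2+|\mu|^2).
\]
Suppose that $\theta$ is not real. By the implicit function theorem,
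$G(A_z)A_z$ has an eigenvalue $\mu(z)=z\|x\|_2^4/\theta+O(|z|^2)$. There is a
ray from $0$ on which $\re z>0$ and $\re(z/\theta)<0$. For small $z$ on this
ray, $A_z$ is positive definite and lies in $\mathcal U$, while $\re\mu(z)<0$.
This contradiction proves the claim.

2) Fix $x\in\mathcal X$. The map $B\mapsto x^*G(\Pi_xB\Pi_x)^{-1}x$ is a rational
function of the complex entries of $B$. It is defined at $B=0$, and so on a
dense open set. By 1) it is real on a nonempty open set, so it is constant by
the open mapping theorem. Evaluating it at $B=0$, we obtain
\begin{equation}\label{eq:diag}
x^*G(\Pi_xB\Pi_x)^{-1}x=x^*L^{-1}x\in\mathbb R
\end{equation}
for all $x\in\mathcal X$ and all $B$ for which the left side is defined. Since
$\mathcal X$ is open, $L^{-1}$ is Hermitian.

3) Let $\xi$ be a row vector independent of $x$, let $\Pi=I-x\xi/(\xi x)$, and
consider
\[
\psi(x,\xi,B)=\xi\bigl[G(\Pi B\Pi)^{-1}-L^{-1}\bigr]x .
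\]
This expression is defined when $B=0$ and $\xi x\ne0$. We can thus write
$\psi=p/d$ with polynomials $p$ and $d\not\equiv0$, where $d\ne0$ exactly at the
points at which the expression is defined. By \eqref{eq:diag}, $pd$ vanishes at
$(x,x^*,B)$ for all $x\in\mathcal X$ and all $B$. A polynomial in $x$ and
$\bar x$ that vanishes on a nonempty open set has only zero coefficients. Hence
$pd\equiv0$, and $\psi\equiv0$.

Now let $A$, $x$, $w$ be as in \eqref{eq:key}, with $x,w\ne0$. If $w^*x\ne0$,
take $\xi=w^*$ and $B=A$. Then $\Pi B\Pi=A$, and \eqref{eq:key} follows. If
$w^*x=0$, apply the case just proved to $x'=x+\varepsilon w$ and $A\Pi_{x'}$, and
let $\varepsilon\to0$.
\end{proof}

We can now settle the case of scalar weights, with no assumption on $\alpha_k$
and $S_k$ beyond \eqref{eq:data}.

\begin{theorem}\label{thm:scalar}
Let $E_k=\beta_kI$ with $\beta_k>0$. The data are unconditionally convergent if
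and only if $Q_1,\dots,Q_m$ are proportional. If they are not proportional, then
\begin{itemize}
\item[\rm(i)] every singular positive semidefinite matrix is a limit of positive
definite matrices $A$ for which $\rho(\M_\omega)>1$ for all $\omega>0$;
\item[\rm(ii)] there is a positive definite $A$ for which $\rho(\M_\omega)>1$
for all real $\omega\ne0$.
\end{itemize}
\end{theorem}

\begin{proof}
If $Q_k=q_kQ_1$ for all $k$, the weights have the form \eqref{eq:weights} with
$c_k=\beta_k/q_k$, and Theorem \ref{thm:suff} applies.

For the converse, note that $L=\sum_k\beta_kR_k\succ0$. Suppose that the
hypothesis of Lemma \ref{lem:key} holds at some $A_0$. Let $u^*Lv=0$, and apply
\eqref{eq:key} with $A=tuu^*$ and $w=x=Lv$ for small $t$. Since
\[
G(tuu^*)^{-1}=L^{-1}+tL^{-1}\Bigl(\sum_k\beta_kR_kuu^*Z_k\Bigr)L^{-1}+O(t^2),
\]
we get
\begin{equation}\label{eq:first}
\sum_k\beta_k(v^*R_ku)(u^*Z_kv)=0 .
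\end{equation}
The condition $u^*Lv=0$ is symmetric in $u$ and $v$. Interchanging them in
\eqref{eq:first} and taking complex conjugates gives
$\sum_k\beta_k(v^*R_ku)(u^*Z_k^*v)=0$. Adding this to \eqref{eq:first} and using
$Z_k+Z_k^*=R_k$, we find
\[
\sum_k\beta_k|v^*R_ku|^2=0 .
\]
So $R_ku$ is orthogonal to every vector orthogonal to $Lu$. Every $u\neq0$ is
therefore an eigenvector of $L^{-1}R_k$, which must be scalar. Hence the
matrices $Q_k=2\alpha_kR_k^{-1}$ are proportional.

Consequently, if the $Q_k$ are not proportional, each singular positive
semidefinite $A_0$ is a limit of positive definite $A$ for which $G(A)A$ has an
eigenvalue with negative real part. This proves (i). For (ii), take
$A_0=t\Pi_x$ with $x\ne0$ and $t>0$ small. Then
$\tr(G(A_0)A_0)=t\tr(L\Pi_x)+O(t^2)$ has positive real part. For $A$ near $A_0$,
the matrix $G(A)A$ thus has an eigenvalue with positive real part as well.
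\end{proof}

We turn to arbitrary weighting matrices. Here it is no longer evident that $L$
is nonsingular.

\begin{lemma}\label{lem:L}
Suppose that, for every positive definite $A$, all eigenvalues of $G(A)A$ have
positive real part. Then $L\succ0$ and \eqref{eq:key} holds.
\end{lemma}

\begin{proof}
The function $\varphi(t)=\det(tG(tI))$ is rational and has no pole at $0$. For
$\re t>0$ the matrix $tI$ is positive definite, so $\varphi(t)\ne0$. On this
half-plane, the sum of the principal arguments of the eigenvalues of $tG(tI)$ is
a continuous argument of $\varphi$ with values in $(-n\pi/2,n\pi/2)$.

If $L$ were singular, we would have $\varphi(t)=t^r(a+O(t))$ with $a\ne0$ and
$r\ge n+1$. Along the half-circle $|t|=\varepsilon$, $\re t>0$, the argument of
$\varphi$ would increase by $r\pi+o(1)$ as $\varepsilon\to0$. This exceeds
$n\pi$, which is impossible. So $L$ is nonsingular, and Lemma \ref{lem:key}
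applies with $A_0=0$. Finally, the eigenvalues of the nonsingular Hermitian
matrix $L=\lim_{t\downarrow0}G(tI)$ are limits of numbers with positive real
part, so $L\succ0$.
\end{proof}

\begin{definition}\label{def:nondeg}
The pairs $(\alpha_k,S_k)_{k=1}^m$ are \emph{nondegenerate} if no difference
$Z_k-Z_l$ with $k\ne l$ has the form $\zeta W$ with $\zeta\in\C$ and $W\succ0$.
\end{definition}

\begin{remark}
Each of the following conditions implies nondegeneracy.

(a) All $S_k$ equal one nonscalar matrix $S$, and the $\alpha_k$ are distinct.
Indeed, then $Z_k-Z_l=(\alpha_l-\alpha_k)Z_kZ_l$. An eigenvalue $is$ of $S$
gives an eigenvalue of $Z_kZ_l$ with argument
$\arctan(s/\alpha_k)+\arctan(s/\alpha_l)\in(-\pi,\pi)$. This is strictly
increasing in $s$, whereas the eigenvalues of $\zeta W$ lie on one ray.

(b) The $S_k$ are real, and the matrices $S_kQ_k^{-1}$ are distinct. Indeed, if
$Z_k-Z_l=\zeta W$, taking traces shows that $\zeta$ is real. The skew-Hermitian
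parts $S_kQ_k^{-1}$ and $S_lQ_l^{-1}$ of $Z_k$ and $Z_l$ then agree.
\end{remark}

\begin{theorem}\label{thm:general}
Let $(\alpha_k,S_k)_{k=1}^m$ be nondegenerate, and let $E_k\in\C^{n\times n}$
satisfy $\sum_kE_k=I$ and $\tr E_k\ge0$. The following are equivalent:
\begin{itemize}
\item[\rm(i)] the data are unconditionally convergent;
\item[\rm(ii)] for each positive definite $A$ there is a real $\omega$ with
$\rho(\M_\omega)<1$;
\item[\rm(iii)] the weights have the form \eqref{eq:weights}, with
$c_1,\dots,c_m\ge0$ not all zero.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{thm:suff} shows that (iii) implies (i), and (i) implies (ii).

Assume (ii). For each positive definite $A$, the real parts of the eigenvalues
of $G(A)A$ are nonzero and have a common sign $\sigma$. This sign does not
depend on $A$, because the positive definite matrices form a convex set. By
Lemma \ref{lem:L}, applied to $\sigma G$, we have $\sigma L\succ0$, and
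\eqref{eq:key} holds.

By nondegeneracy, none of the matrices $L^{-1}(Z_k-Z_l)$, $k\ne l$, is scalar.
Let $u\ne0$ be an eigenvector of none of them. Such vectors are dense in $\C^n$.
No vector $(Z_k-Z_l)u$ with $k\neq l$ is a multiple of $Lu$, so we can choose
$v$ such that $v^*Lu=0$ and the numbers $b_k=v^*Z_ku$ are distinct.

For small $t$, apply \eqref{eq:key} with $A=tuv^*$, $x=Lu$ and any $w$
orthogonal to $u$. It gives $w^*G(A)^{-1}Lu=w^*u=0$. Thus $G(A)^{-1}Lu$ is a
nonzero multiple of $u$. Since $(I+AZ_k)u=(1+tb_k)u$, this means that
\[
G(A)u=\sum_{k=1}^m\frac{L_ku}{1+tb_k}
\]
is a multiple of $Lu$ for all small $t$. The functions $1/(1+tb_k)$ are linearly
independent, so each $L_ku$ is a multiple of $Lu$. By continuity this holds for
all $u$, and hence $L_k=\gamma_kL$ with $\gamma_k\in\C$.

It follows that $E_k=\gamma_kLR_k^{-1}=c_k(\sigma L)Q_k$, where
$c_k=\sigma\gamma_k/(2\alpha_k)$. As $\tr(\sigma LQ_k)>0$ and $\tr E_k\ge0$, we
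have $c_k\ge0$. Finally, $\sum_kE_k=I$ gives
$\sigma L=(\sum_kc_kQ_k)^{-1}$, which proves (iii).
\end{proof}

For the classical weights this leaves very little freedom.

\begin{corollary}\label{cor:diag}
Let $(\alpha_k,S_k)_{k=1}^m$ be nondegenerate, let the $E_k$ be nonnegative
diagonal matrices, and suppose that the data are unconditionally convergent.
Then each $E_k$ is zero or nonsingular, and the matrices $Q_k$ with $E_k\ne0$
commute. If one of these $Q_k$ is irreducible, all the $E_k$ are scalar
matrices.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:general}, $QE_k=c_kQ_k$, which gives the first claim. This
product of Hermitian matrices is Hermitian, so $Q$ commutes with every $E_k$.
The matrices $Q_k=QE_k/c_k$ with $c_k>0$ therefore commute with one another and
with every $E_l$. A diagonal matrix that commutes with an irreducible matrix is
scalar.
\end{proof}

If, in addition, no two of the $Q_k$ commute, the corollary leaves only one
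nonzero weight, and the method is the sequential PSS method. The next example
shows that Theorem \ref{thm:general} fails without nondegeneracy, even when the
pairs $(\alpha_k,S_k)$ are distinct.

\begin{example}\label{ex:degenerate}
Let $m=4$ and $S_k=0$, and let the $\alpha_k$ be distinct. All weights
\eqref{eq:weights} are then scalar matrices. Choose real $\delta_k$, not all
zero, with $\sum_k\delta_k\alpha_k^r=0$ for $r=-1,0,1$. Put
$E_k=\frac14I+\delta_kD$, where $D$ is real, diagonal and nonscalar. Then
$\M=f(A)+Dg(A)$, where
\[
f_k(z)=\frac{\alpha_k-z}{\alpha_k+z},\qquad f=\frac14\sum_kf_k,\qquad
g=\sum_k\delta_kf_k .
\]
The function $g$ vanishes to second order at $0$ and at $\infty$. So there are
$C_1,C_2>0$ such that, for $\re z>0$,
\[
|g(z)|\le\frac{C_1|z|^2}{(1+|z|)^4},\qquad
1-|f(z)|^2\ge\frac1{16}\sum_{k<l}|f_k(z)-f_l(z)|^2\ge\frac{C_2|z|^2}{(1+|z|)^4}.
\]
Hence $|g|\le\gamma(1-|f|)$ with $\gamma=2C_1/C_2$. For $|\lambda|\ge1$, the
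function $h=g/(\lambda-f)$ satisfies $\|h(A)\|_2\le\gamma$ by Lemma
\ref{lem:vN}. If $\|D\|_2<1/\gamma$, then
$\lambda I-\M=(I-Dh(A))(\lambda I-f(A))$ is nonsingular. Thus, for small $D$,
these positive diagonal weights are unconditionally convergent without being of
the form \eqref{eq:weights}.
\end{example}

\section{Divergence of the parallel HSS and TSS methods}\label{sec:hss}

In Section \ref{sec:main} the matrices $S_k$ were unrelated to $A$. We now take
the splittings that are used in practice. Throughout this section
$E_k=\beta_kI$ with $\beta_k>0$.

We shall twice use the following formula. If $n=2$, $S_k=\diag(0,is)$ and
$V_k=(v_{pq})$, then
\begin{equation}\label{eq:two}
M_k=\begin{bmatrix}
v_{11}&v_{12}\,(\alpha_k-is)/\alpha_k\\[2pt]
v_{21}\,\alpha_k/(\alpha_k+is)&v_{22}\,(\alpha_k-is)/(\alpha_k+is)
\end{bmatrix}.
\end{equation}

\begin{example}
Apply the parallel HSS method with $\beta_1=\beta_2=\frac12$ to
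\[
A=\begin{bmatrix}25&24\\24&25+49i\end{bmatrix}.
\]
As shifts take the eigenvalues $\alpha_1=1$ and $\alpha_2=49$ of the Hermitian
part. Then
\[
V_1=-\frac{12}{25}\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad
V_2=\frac{12}{25}\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
\]
By \eqref{eq:two}, the $(1,1)$ entry of $\M$ is zero, and
\[
|\det\M|=\Bigl(\frac6{25}\Bigr)^2\,|2-50i|\,
\Bigl|\frac1{1+49i}+\frac1{1+i}\Bigr|
>\Bigl(\frac6{25}\Bigr)^2\frac{50}{\sqrt2}>2 .
\]
So $\rho(\M)>\sqrt2$, contrary to \cite[Theorem 4.2]{ZLZ}.
\end{example}

For a common splitting, the worst case can be computed exactly.

\begin{theorem}\label{thm:sharp}
Let $A$ be positive definite and $S_1=\dots=S_m=S$. Then
\[
\rho(\M)\le\nu K<K,\qquad\text{where}\quad
K=\Bigl(\sum_k\beta_k\alpha_k\Bigr)^{1/2}
\Bigl(\sum_k\frac{\beta_k}{\alpha_k}\Bigr)^{1/2}.
\]
For all $\alpha_k$ and $\beta_k$, the supremum of $\rho(\M)$ for the parallel
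HSS method over positive definite $A\in\C^{2\times2}$ equals $K$.
\end{theorem}

\begin{proof}
Write $\M=XVY$. Here $V=\diag(V_1,\dots,V_m)$, $X$ is the block row with blocks
$\sqrt{\beta_k\alpha_k}\,(\alpha_kI+S)^{-1}$, and $Y$ is the block column with
blocks $\sqrt{\beta_k/\alpha_k}\,(\alpha_kI-S)$. Then
$\rho(\M)=\rho(VYX)\le\nu\|YX\|_2$ and $\|YX\|_2^2=\rho(Y^*YXX^*)$. Both $Y^*Y$
and $XX^*$ are functions of $S$. An eigenvalue $is$ of $S$ gives the eigenvalue
\begin{equation}\label{eq:kant}
\Bigl(\sum_k\beta_kg_k\Bigr)\Bigl(\sum_k\frac{\beta_k}{g_k}\Bigr)
=\frac12\sum_{k,l}\beta_k\beta_l\Bigl(\frac{g_k}{g_l}+\frac{g_l}{g_k}\Bigr),
\qquad g_k=\alpha_k+\frac{s^2}{\alpha_k},
\end{equation}
of their product. The ratio $g_k/g_l$ lies between $\alpha_k/\alpha_l$ and
$\alpha_l/\alpha_k$. So \eqref{eq:kant} is at most its value at $s=0$, which is
$K^2$.

For sharpness, let $S=\diag(0,is)$, and let $H$ have eigenvalues $\varepsilon$
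and $1/\varepsilon$ with eigenvectors $(1,1)^T$ and $(1,-1)^T$. Put $A=H+S$. As
$\varepsilon\downarrow0$, each $V_k$ tends to
$\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. By \eqref{eq:two},
\[
\rho(\M)^2\to\Bigl|1-is\sum_k\frac{\beta_k}{\alpha_k}\Bigr|\,
\Bigl|\sum_k\frac{\beta_k\alpha_k}{\alpha_k+is}\Bigr| ,
\]
and the right side tends to $K^2$ as $s\to\infty$.
\end{proof}

Note that $K>1$ unless all shifts are equal. The eigenvalues in this proof tend
to $\pm iK$, so a small $\omega>0$ would restore convergence for those matrices.
They also have a large skew-Hermitian part. The next theorem gives divergence
for every $\omega$, with the skew-Hermitian part prescribed.

\begin{theorem}\label{thm:hss}
Suppose that the $\alpha_k$ are not all equal. Let $S$ be a skew-Hermitian
matrix whose spectrum contains $is_1$ and $-is_2$, where $s_1,s_2>0$ and
$s_1\ne s_2$. Then there is $H\succ0$ such that the parallel HSS method for
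$A=H+S$ has $\rho(\M_\omega)>1$ for every real $\omega\ne0$. If $S$ is real,
$H$ can be chosen real.
\end{theorem}

\begin{proof}
Multiplying $A$ and all $\alpha_k$ by one positive number does not change $\M$.
So we may assume that $s_1s_2=1$. Put $c=s_1-s_2\ne0$.

1) First let $n=2$. For each small real $\delta$ there is an orthonormal basis
in which
\[
S=\begin{bmatrix}i\delta&\tau\\-\tau&i(c-\delta)\end{bmatrix},\qquad
\tau=\sqrt{1+\delta(c-\delta)},
\]
because this skew-Hermitian matrix has trace $ic$ and determinant $1$. In that
basis take $H=\diag(\varepsilon,1/\varepsilon)$. As $\varepsilon\downarrow0$ we
have $V_k\to\diag(1,-1)$, and so
\[
\tfrac12(I-\M)\to N(\delta):=\sum_k\beta_k(\alpha_kI+S)^{-1}
\begin{bmatrix}i\delta&\tau\\0&\alpha_k\end{bmatrix}.
\]
It suffices to find $\delta$ such that $N(\delta)$ has one eigenvalue with
positive and one with negative real part. The same then holds for $I-\M$ when
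$\varepsilon$ is small.

Put $g_k=\alpha_k+1/\alpha_k$, so that $\det(\alpha_kI+S)=\alpha_k(g_k+ic)$, and
put
\[
a_r=\sum_k\frac{\beta_k\alpha_k^{r-1}}{g_k+ic},\qquad r=0,1,2.
\]
Multiplying out gives
\[
N(\delta)=\begin{bmatrix}
i\delta\bigl(a_1+i(c-\delta)a_0\bigr)&i\tau(c-\delta)a_0\\
i\delta\tau a_0&a_2+\tau^2a_0+i\delta a_1
\end{bmatrix}.
\]
The number $a_0+a_2=\sum_k\beta_kg_k/(g_k+ic)$ has positive real part, and
\[
\tr N(\delta)=a_0+a_2+O(\delta),\qquad
\det N(\delta)=i\delta\bigl[a_1(a_0+a_2)+ica_0a_2\bigr]+O(\delta^2).
\]
The eigenvalues of $N(\delta)$ are therefore
\begin{equation}\label{eq:eigs}
a_0+a_2+O(\delta)\quad\text{and}\quad i\delta\Theta+O(\delta^2),\qquad
\text{where}\quad\Theta=a_1+ic\,\frac{a_0a_2}{a_0+a_2}.
\end{equation}

2) We show that $c\im\Theta>0$, using a complex form of the variational formula
for the parallel sum \cite{AD}. Let $p=a_2/(a_0+a_2)$ and $q=a_0/(a_0+a_2)$.
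Then $p+q=1$ and $pa_0=qa_2$, whence
\[
\frac{a_0a_2}{a_0+a_2}=(\bar p+\bar q)\,pa_0=|p|^2a_0+|q|^2a_2 .
\]
With $\eta_k=|p|^2/\alpha_k+|q|^2\alpha_k$ this gives
\[
\Theta=\sum_k\beta_k\frac{1+ic\eta_k}{g_k+ic},\qquad
\im\Theta=c\sum_k\beta_k\frac{\eta_kg_k-1}{g_k^2+c^2}.
\]
Now
\[
\eta_kg_k=(|p|+|q|)^2+\Bigl(\frac{|p|}{\alpha_k}-|q|\alpha_k\Bigr)^2\ge1 .
\]
Equality requires $|p|=|q|\alpha_k^2$, which holds for at most one value of
$\alpha_k$. Hence $c\im\Theta>0$. For small $\delta$ of the same sign as $c$,
the two eigenvalues \eqref{eq:eigs} have real parts of opposite signs. This
settles the case $n=2$.

3) In general, let $\mathcal W$ be the plane spanned by eigenvectors of $S$ for
$is_1$ and $-is_2$. Let $H_0$ act on $\mathcal W$ as the matrix just
constructed, and as zero on $\mathcal W^\perp$. Let $H$ be $H_0$ plus the
orthogonal projector onto $\mathcal W^\perp$. Then $\mathcal W$ is invariant
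under $\M$, and the claim follows.

If $S$ is real, the conjugate plane $\overline{\mathcal W}$ belongs to the
eigenvalues $-is_1$ and $is_2$. It is orthogonal to $\mathcal W$ because
$s_1\ne s_2$. In this case let $H$ be $H_0+\overline{H_0}$ plus the orthogonal
projector onto $(\mathcal W\oplus\overline{\mathcal W})^\perp$. This matrix is
real, satisfies $H\succ0$, and agrees with $H_0$ on $\mathcal W$.
\end{proof}

\begin{corollary}
Let $S$ be real, skew-symmetric and nonsingular. The parallel HSS method with
scalar weights converges for $H+S$ for every real $H\succ0$ if and only if all
$\alpha_k$ are equal or $S^TS$ is scalar.
\end{corollary}

\begin{proof}
In these two cases the $Q_k$ are proportional, and Theorem \ref{thm:scalar}
applies. Otherwise the shifts are not all equal and $S$ has two different
positive singular values $s_1,s_2$. Its spectrum contains $\pm is_1$ and
$\pm is_2$, so Theorem \ref{thm:hss} applies.
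\end{proof}

Finally we keep the shifts equal and let the splittings differ. Let $A_L$ and
$A_U$ be the strictly lower and strictly upper triangular parts of $A$. The
choices
\begin{equation}\label{eq:tss}
S_1=A_U-A_U^*,\qquad S_2=A_L-A_L^*
\end{equation}
from \cite{BGLY} make $P_1$ lower triangular and $P_2$ upper triangular.

\begin{theorem}\label{thm:tss}
Let $m=2$ and $\alpha_1=\alpha_2$, and use the splittings \eqref{eq:tss}. For
every real $\lambda\ge1$ there is a real tridiagonal positive definite matrix
$A$ of order $3$ for which $\lambda$ is an eigenvalue of $\M$.
\end{theorem}

\begin{proof}
By scaling we may assume that $\alpha_1=\alpha_2=1$. For $s>0$ take
\[
A=\begin{bmatrix}1&s&0\\0&d&s\\0&1&d\end{bmatrix},\qquad\text{so that}\quad
S_1=\begin{bmatrix}0&s&0\\-s&0&s\\0&-s&0\end{bmatrix},\quad
S_2=\begin{bmatrix}0&0&0\\0&0&-1\\0&1&0\end{bmatrix}.
\]
For fixed $s$ and large $d$, the matrix $A$ is positive definite. The triangular
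matrices $P_k$ have diagonal $(1,d,d)$, and their other entries do not depend on
$d$. So $V_k=2(I+P_k)^{-1}-I\to\diag(0,-1,-1)$ as $d\to\infty$. By
\eqref{eq:M}, $M_2\to S_2$ and
\[
M_1\to\frac1{1+2s^2}
\begin{bmatrix}s^2&s-s^3&-2s^2\\-s&s^2-1&2s\\-s^2&-2s-s^3&-1\end{bmatrix}.
\]
Denote the resulting limit of $\M$ by $\M^\infty$. As $s\to\infty$,
\[
\lambda I-\M^\infty=\begin{bmatrix}
\lambda-\beta_1/2&\beta_1s/2&\beta_1\\
0&\lambda-\beta_1/2&\beta_2\\
\beta_1/2&\beta_1s/2-\beta_2&\lambda
\end{bmatrix}+O(1/s).
\]
Only the second column is unbounded, and hence
\[
\det(\lambda I-\M^\infty)=-\tfrac12\beta_1\beta_2(\lambda-\beta_1)s+O(1).
\]
Since $\lambda>\beta_1$, taking first $s$ and then $d$ large gives a positive
definite $A$ with $\det(\lambda I-\M)<0$. For the identity matrix we have
$\M=0$, so that $\det(\lambda I-\M)>0$. The segment from $I$ to $A$ consists of
real tridiagonal positive definite matrices. The determinant is real and
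continuous along it, and therefore vanishes at some point.
\end{proof}

\begin{remark}
For $\lambda=1$ the matrix $G(A)$ is singular. The parallel TSS iteration then
has fixed points that do not solve \eqref{eq:system}, and the preconditioned
system $G(A)Ax=G(A)b$ is not equivalent to \eqref{eq:system}.
\end{remark}

\section{Conclusions}\label{sec:concl}

With scalar weights, the parallel PSS method is unconditionally convergent
exactly when the norms defined by $Q_1,\dots,Q_m$ agree up to constant factors.
Relaxation does not enlarge this class, and divergence occurs for the HSS and
TSS splittings of real matrices. The weights \eqref{eq:weights} restore
unconditional convergence. For nondegenerate data they are the only weights of
nonnegative trace that do so.

We have not classified the nonscalar weights for degenerate data, where Example
\ref{ex:degenerate} shows that further solutions exist. The proofs of necessity
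in Section \ref{sec:main} use complex perturbations of $A$, and we leave open
the corresponding classification when only real $A$ are admitted.

\end{document}
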